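# Minimax Learning Is Nearly as Cheap as Evaluating Its Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust learning and learning with aggregated losses minimize $\max_{p\in\mathcal K}\langle L(w);p\rangle$, where $L(w)$ lists $n$ convex Lipschitz losses and $\mathcal K$ is a convex subset of the simplex. We ask how many loss queries this takes for a given, arbitrary $\mathcal K$. We show that the answer is governed by the number $m$ of coordinates needed to *estimate* $\max_{p\in\mathcal K}\langle y;p\rangle$ for one fixed vector $y$. Every optimizer yields such an estimator. Conversely, every estimator of precision about $\varepsilon^2$, even an adaptive and non-convex one, yields an $\varepsilon$-optimal $w$ with $\tilde{\mathcal O}(m/\varepsilon^4)$ queries. The reduction has no other dependence on $n$ and none on the dimension of $w$. The precision $\varepsilon^2$ is a sharp threshold: with precision $\delta\gg\varepsilon^2$, the worst-case overhead is $\exp(\tilde\Theta(\delta^2/\varepsilon^4))$.

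## 1 Introduction

Consider $n$ data points and a parameter set $\mathcal W\subset\mathbb R^d$. Let $\ell_i(w)$ be the loss of the model $w$ on the $i$-th point, and put $L(w)=(\ell_1(w),\dots,\ell_n(w))$. A compact convex subset $\mathcal K$ of the simplex $\mathcal S_n$ defines the problem

$$
\min_{w\in\mathcal W}F(w),\qquad F(w):=h(L(w)),\qquad h(y):=\max_{p\in\mathcal K}\langle y;p\rangle. \tag{OPT}
$$

Roux, Wirth, Pokutta and Kerdreux (2021) ask which features of $\mathcal K$ allow (OPT) to be solved from small samples of the data. They oppose an online learner for $w$ to a bandit for $p$, and single out sparsity and injectivity of the extreme points of $\mathcal K$ as helpful properties. On the capped simplex $\mathcal S_{n,k}=\{p\in\mathcal S_n:p_i\le1/k\}$, their guarantee requires at least order $n/\varepsilon^2$ queries. For a few symmetric sets, specialized methods have a cost independent of $n$ (Levy et al., 2020). To our knowledge, no result says for a general $\mathcal K$ whether such savings are possible, or how large they can be.

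There is one evident obstacle. An algorithm for (OPT) can be used to estimate $h(y)$, so it must read about as many coordinates as this simpler task requires. We prove that this is essentially the only obstacle.

The difficulty is that an estimator returns a single number. It gives no maximizer $p$, its expected output need not be convex in $y$, and it may choose its coordinates adaptively. Generic zeroth-order methods would need both a precision and a number of calls that depend on $d$.

**Contributions.** Let $\mathrm{Opt}(\mathcal K,\varepsilon)$ and $\mathrm{Eval}(\mathcal K,\delta)$ be the query complexities of solving (OPT) and of estimating $h$, as defined in Section 2.

1. For every $\mathcal K$, and every $m$ with $m\ge\mathrm{Eval}\big(\mathcal K,c\varepsilon^2/\sqrt{\log(m/\varepsilon)}\big)$,
$$
\frac{\mathrm{Eval}(\mathcal K,3\varepsilon)}{C\log^2(1/\varepsilon)}\ \le\ \mathrm{Opt}(\mathcal K,\varepsilon)\ \le\ \frac{Cm\log^3(m/\varepsilon)}{\varepsilon^4}. \tag{1}
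$$
One efficient algorithm achieves the upper bound for all $\mathcal K$.

2. We determine the price of a coarser precision $\delta$. The overhead grows by at most $(m/\varepsilon)^{C\delta^2/\varepsilon^4}$ times a power of $1/\varepsilon$, and an overhead of $\exp(c\delta^2/\varepsilon^4)$ can be necessary.

3. We deduce that optimization and evaluation have the same exponent of $n$ on every family of sets. In particular, one has a cost independent of $n$ exactly when the other does.

4. We show that a regret bound for the $w$-player cannot replace our Euclidean assumption on the losses.

**Outline.** Section 2 sets up the model and describes Algorithm 1. Sections 3 and 4 state the results for precise and coarse estimators. Section 5 discusses earlier work and Section 6 concludes. Appendix A proves the reductions, and Appendix B constructs the hard sets.

**Notation.** The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $0<\varepsilon\le1/10$ throughout. We write $[x]_\rho$ for coordinatewise clipping to $[-\rho,\rho]$ and $\Pi$ for the projection onto $\mathcal W$. For $S\subset[n]$, let $p(S)=\sum_{i\in S}p_i$. For $p\in\mathcal K$, let $\mathrm{gap}_y(p)=h(y)-\langle y;p\rangle$. The function $h$ is convex, nondecreasing, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$, and $h(y+t\mathbf 1)=h(y)+t$.

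## 2 Evaluator against online learner

An *instance* consists of a closed convex subset $\mathcal W\ni0$ of the unit ball of $\mathbb R^d$ and convex losses $\ell_i:\mathcal W\to[0,1]$. A query $(i,w)$ returns $\ell_i(w)$ and a subgradient $g_i(w)$ with $\|g_i(w)\|\le1$. Let $G(w)$ be the matrix with rows $g_i(w)$. Let $w^*$ be a minimizer of $F$, and put $F^*=F(w^*)$.

- $\mathrm{Opt}(\mathcal K,\varepsilon)$ is the least positive number of queries with which a randomized algorithm finds $w$ with $F(w)\le F^*+\varepsilon$, with probability at least $2/3$, on every instance in every dimension.
- $\mathrm{Eval}(\mathcal K,\delta)$ is the least positive number of adaptively read coordinates with which a randomized algorithm finds $h(y)$ within $\delta$, with probability at least $2/3$, for every $y\in[0,1]^n$.

The sets $\mathcal K$ and $\mathcal W$ are known to the algorithms.

**Proposition 2.1.** *For every $\mathcal K$, $\mathrm{Eval}(\mathcal K,3\varepsilon)\le C\log^2(1/\varepsilon)\,\mathrm{Opt}(\mathcal K,\varepsilon)$.*

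*Proof.* See Appendix A.1. ∎

**Dual gap.** We ask for a good $w$ only, because producing a good $p$ can be far more expensive. Take $\mathcal K=\mathcal S_{n,n/2}$ and constant losses that are independent fair bits. After $n/10$ queries, any output $p$ has $\mathbb E\langle L;p\rangle\le0.6$, whereas $\mathbb Eh(L)\to1$. A small dual gap thus costs $\Omega(n)$ queries on a set for which $\mathrm{Opt}$ is bounded in $n$. Our strategy therefore never represents the $p$-player.

**Evaluators.** An *$(m,\delta)$-evaluator* $E$ reads at most $m$ coordinates of any $y\in[-1,3]^n$ and returns $h(y)$ within $\delta$ with probability at least $2/3$. By rescaling, one exists with $m=\mathrm{Eval}(\mathcal K,\delta/4)$. Set

$$
R=\sqrt{2\log(6m/\varepsilon)},\qquad \sigma=\varepsilon/R .
$$

Let $\hat E$ be the median of $\mathcal O(R^2)$ independent runs of $E$, truncated to $[-1,3]$, so that it fails with probability at most $(\varepsilon^2/R)^2$. For $\delta\ge\varepsilon^2/R$ we then have

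$$
\big(\mathbb E|\hat E(y)-h(y)|^2\big)^{1/2}\le5\delta. \tag{2}
$$

**Hidden sets.** We call $S\subset[n]$ *hidden at $y$* if $E$, run on $y$, reads a coordinate of $S$ with probability less than $1/3$. No near-maximizer can put much mass on a hidden set.

**Lemma 2.2.** *Let $y\in[-1,2]^n$, let $S$ be hidden at $y$, and let $p\in\mathcal K$.*

*(a) We have $p(S)\le\mathrm{gap}_y(p)+2\delta$.*

*(b) If $|y'_i-y_i|$ is at most $\varepsilon$ outside $S$ and at most $1/2$ on $S$, then $\mathrm{gap}_y(p)\le2\,\mathrm{gap}_{y'}(p)+4\varepsilon+4\delta$.*

The next lemma is the reason why $\log n$ does not appear in our bounds.

**Lemma 2.3.** *Fix $y\in[-1,2]^n$ and vectors $g_1,\dots,g_n$ of norm at most one, and let $\zeta\sim\mathcal N(0,I_d)$. The set $S(\zeta)=\{i:|\langle g_i;\zeta\rangle|>R\}$ is hidden at $y$ with probability at least $1-\varepsilon$.*

Both lemmas are proved in Appendix A.2.

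**Description of Algorithm 1.** The evaluator plays two roles in each round.

In Line 4, it measures how $h$ responds to a Gaussian perturbation of the linearized losses. This gives a vector $X_t$ whose mean is close to an approximate subgradient of $F$. The norm of $X_t$ grows like $\sqrt d$, so it is unsuitable for gradient descent. Its variance in any single direction, however, is at most $R^2$.

In Line 3, the evaluator reveals which directions matter: we store the subgradients of the losses it chooses to read. The $w$-player runs exponential weights over the stored directions and pays only the logarithm of their number.

The experts are a null expert, which always advises $0$, and the pairs $(s,j)$ with $s\in[T]$ and $0\le j\le m$. In round $t$, expert $e=(s,j)$ advises $z_t^e=-\nu_{s,j}/\varepsilon$ if $s<t$, and $z_t^e=0$ otherwise.

> **Algorithm 1** (Online learner against an evaluator)
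>
> **Input:** $E,\varepsilon,T,\lambda$. Let $q_1$ be uniform on the experts. For $t=1,\dots,T$:
>
> 1. Set $z_t=\sum_eq_{t,e}z_t^e$ and $w_t=\Pi(z_t)$. Write $y=L(w_t)$ and $G=G(w_t)$.
> 2. Set $\nu_{t,0}=(z_t-w_t)/\|z_t-w_t\|$, or $0$ if $z_t=w_t$.
> 3. Run $E$ on $y$. Let $\nu_{t,1},\dots,\nu_{t,m}$ be the rows of $G$ at the coordinates it reads, padded with zeros.
> 4. Draw $\zeta\sim\mathcal N(0,I_d)$ and set $X_t=\big[\hat E(y+[\sigma G\zeta]_\varepsilon)-\hat E(y)\big]_\varepsilon\;\zeta/\sigma$.
> 5. Set $l_{t,e}=\langle X_t+2\nu_{t,0};z_t^e\rangle$ and $q_{t+1,e}\propto q_{t,e}\exp(-\lambda l_{t,e})$.
>
> **Return** $\bar w=\frac1T\sum_tw_t$.

Neither $y$ nor $G$ is formed in full. Each coordinate requested by the evaluator is computed from one query at $w_t$.

## 3 Minimax learning with a precise evaluator

**Theorem 3.1.** *Let $\mathcal K\subset\mathcal S_n$ be any compact convex set with an $(m,\delta)$-evaluator, where $\delta\le\varepsilon^2/R$. Run Algorithm 1 with*

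$$
T=\lceil R^4/\varepsilon^4\rceil,\qquad\lambda=\varepsilon^3/R^2 .
$$

*On every instance, it makes $\mathcal O(mR^6/\varepsilon^4)$ queries and $\mathbb EF(\bar w)-F^*\le C\varepsilon$.*

*Proof.* See Appendix A.3. ∎

Markov's inequality and a rescaling of $\varepsilon$ give the upper bound in (1). The lower bound is Proposition 2.1. The condition on $m$ in (1) holds, for example, for $m=\mathrm{Eval}(\mathcal K,c\varepsilon^2/\sqrt{\log(n/\varepsilon)})$, since this number is at most $n$.

Apart from the evaluator and the projections, the algorithm uses $md\cdot\mathrm{poly}(R/\varepsilon)$ arithmetic operations. It accesses $\mathcal K$ only through $E$.

## 4 Minimax learning with a coarse evaluator

When $\delta\gg\varepsilon^2/R$, the error of the evaluator can dominate the mean of $X_t$. We then estimate finite differences over longer steps by importance weighting. The resulting method is economical in queries, but it maintains a number of experts exponential in $1/\varepsilon^2$.

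**Theorem 4.1.** *For every $\mathcal K$ and every $\delta\le c\varepsilon$, with $m=\mathrm{Eval}(\mathcal K,\delta)$,*

$$
\mathrm{Opt}(\mathcal K,\varepsilon)\le\frac{Cm\log^3(m/\varepsilon)}{\varepsilon^6}\Big(\frac m\varepsilon\Big)^{C\delta^2/\varepsilon^4}.
$$

*Proof.* See Appendix A.4. ∎

The next theorem shows that the exponent $\delta^2/\varepsilon^4$ is correct up to a logarithmic factor. It applies to all algorithms, including those with full knowledge of $\mathcal K$.

**Theorem 4.2.**

*(a) Whenever $C\varepsilon^2\sqrt{\log(1/\varepsilon)}\le\delta\le c\varepsilon$, there is a set $\mathcal K$ with*

$$
\mathrm{Eval}(\mathcal K,\delta)\le\delta^{-C}\qquad\text{and}\qquad\mathrm{Opt}(\mathcal K,\varepsilon)\ge\exp(c\delta^2/\varepsilon^4).
$$

*(b) There is a constant $\varepsilon_0>0$ with the following property. For every $\delta\le c$ and every power of two $M\ge\delta^{-3}$, there is a set $\mathcal K\subset\mathcal S_n$, with $M\le n\le5M$, such that $\mathrm{Eval}(\mathcal K,\delta)\le(\delta^{-1}\log n)^C$. Yet solving (OPT) to accuracy $\varepsilon_0$, for $[0,1]$-valued affine losses on a simplex with $M$ vertices, requires $\sqrt M$ queries.*

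*Proof.* See Appendix B. ∎

By (a), no polynomial bound like (1) holds at precision $\varepsilon^{2-\alpha}$ for a fixed $\alpha>0$. In (b), the $w$-player has an online algorithm with regret $\mathcal O(\sqrt{T\log n})$. A regret bound, which is what the online-bandit template assumes, is therefore not enough to reduce optimization to evaluation.

**Corollary 4.3.** *For any sequence of compact convex sets $\mathcal K_n\subset\mathcal S_n$, each of the following statements holds for $\mathrm{Opt}$ if and only if it holds for $\mathrm{Eval}$.*

1. *At every fixed accuracy, the complexity is bounded in $n$.*
2. *The complexity is bounded by a polynomial in the inverse accuracy, uniformly in $n$.*
3. *At every fixed accuracy, the complexity is at most $n^{\alpha+o(1)}$, for a given $\alpha\ge0$.*

*Proof.* Proposition 2.1 passes each statement from $\mathrm{Opt}$ to $\mathrm{Eval}$. Conversely, Theorem 4.1 with $\delta=c\varepsilon^2$ gives the first two. For the third, it gives $\limsup_n\log\mathrm{Opt}(\mathcal K_n,\varepsilon)/\log n\le\alpha(1+C\delta^2/\varepsilon^4)$ for every small fixed $\delta$. Let $\delta\to0$. ∎

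We give two examples of how the theorems are used.

**Nested sets.** Let $h(y)=h_0(h_1(y),\dots,h_r(y))$, where $h_0$ is the support function of $\mathcal K_0\subset\mathcal S_r$ and $h_j$ that of $\mathcal K_j\subset\mathcal S_n$. This covers convex hulls of unions, Minkowski averages, and a robust aggregate of robust group losses. With $m_0=\mathrm{Eval}(\mathcal K_0,\delta)$ and $m_1=\max_{j\ge1}\mathrm{Eval}(\mathcal K_j,\delta)$, the nested set satisfies

$$
\mathrm{Eval}(\mathcal K,2\delta)\le Cm_0m_1\log(2m_0).
$$

To see this, boost the outer evaluator to success probability $0.9$ and feed it independent inner estimates that fail with probability $c/m_0$. With probability $0.9$ it reads no failed estimate, and so behaves as on a vector within $\delta$ of the true one. Properties 1 and 2 of $\mathrm{Opt}$ in Corollary 4.3 are therefore preserved under nesting, when the bounds for the inner sets are uniform.

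**Spanning trees.** Let the losses be indexed by the $n$ edges of a connected graph on $k+1$ vertices. Let $\mathcal K$ be its spanning tree polytope divided by $k$. Then $h(y)=\frac1k\int_0^1(k+1-\kappa_t)\,dt$, where $\kappa_t$ counts the components of the subgraph $\{i:y_i>t\}$.

Following Chazelle, Rubinfeld and Trevisan (2005), draw $t$ and a vertex uniformly, and return the inverse size of its component. Return $0$ instead if the search meets more than $1/\delta$ vertices, or a vertex of degree above $2n/(\delta k)$. This discards $\mathcal O(\delta k)$ components. Averaging $\mathcal O(\delta^{-2})$ trials gives $\mathrm{Eval}(\mathcal K,\delta)=\mathcal O(n/(k\delta^4))$.

Hence $\mathrm{Opt}(\mathcal K,\varepsilon)=\tilde{\mathcal O}(n/k)$ at fixed accuracy. On graphs of bounded average degree the total cost is constant, while a single semi-bandit action already reads $k$ losses.

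## 5 Related work

**Bandits for minimax learning.** Clarkson, Hazan and Woodruff (2012), Shalev-Shwartz and Wexler (2016), Namkoong and Duchi (2016), Curi et al. (2020) and Roux et al. (2021) maintain weights on the data, at a total cost at least linear in $n$. We take from the last of these papers the question of how the structure of $\mathcal K$ controls efficiency.

**Distributionally robust optimization.** Levy et al. (2020) obtain rates independent of $n$ for CVaR and $\chi^2$ sets by differentiating mini-batch objectives. This uses an explicit estimator that is itself convex. Carmon et al. (2021) prove an $\Omega(n\varepsilon^{-2/3})$ lower bound for the full simplex. Carmon and Hausler (2022) achieve $\tilde{\mathcal O}(n\varepsilon^{-2/3}+\varepsilon^{-2})$ for group and $f$-divergence sets. On those sets, their dependence on $\varepsilon$ is better than ours. Our results concern the dependence on the set, and require neither symmetry nor an explicit estimator.

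**Optimization from evaluation.** Classical reductions (Grötschel, Lovász and Schrijver, 1988; Lee, Sidford and Vempala, 2018) lose factors polynomial in the dimension. Risteski and Li (2016) show that, for general convex functions, the tolerable evaluation error must decay with the dimension. The composite form of (OPT) lets us avoid both losses. Appendix B borrows the hidden direction from their lower bound, and hides it in the data through a shift as in Simon (1997).

**Techniques.** Line 4 is a Gaussian gradient estimate (Nesterov and Spokoiny, 2017), applied to a perturbed support function as in Berthet et al. (2020). The coupling in Lemma 2.2 is the sensitivity argument of Nisan (1991). We also use exponential weights (Freund and Schapire, 1997), the perceptron bound (Novikoff, 1962), the constraint reduction of Cutkosky and Orabona (2018), and experts indexed by update times (Ben-David, Pál and Shalev-Shwartz, 2009). The new step is to use the coordinates read by the evaluator as a source of descent directions.

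## 6 Conclusion

For every $\mathcal K$, the number of losses needed to solve (OPT) is governed by the number needed to evaluate its objective once. The equivalence is nearly linear, at the price of squaring the accuracy, and this price is unavoidable in general. We have not determined the best power of $\varepsilon$ in (1). It lies between $\varepsilon^{-4}$ and the $\varepsilon^{-2}$ forced by a single loss (Nemirovski and Yudin, 1983).

## Appendix A. Omitted proofs

### A.1 Proof of Proposition 2.1

Given $y\in[0,1]^n$ and a threshold $\theta\in[0,1]$, take $\mathcal W=[0,1]$ and $\ell_i(w)=(1-w)y_i+w\theta$. One query reads one coordinate of $y$, and $F(w)=(1-w)h(y)+w\theta$.

An $\varepsilon$-optimal $w$ exceeds $1/2$ if $h(y)>\theta+2\varepsilon$, and is below $1/2$ if $h(y)<\theta-2\varepsilon$. Bisect on $\theta$ down to an interval of length $\varepsilon$, deciding each step by a majority of $\mathcal O(\log(1/\varepsilon))$ runs. With probability at least $2/3$, the midpoint is within $3\varepsilon$ of $h(y)$. ∎

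### A.2 Proofs of the lemmas

*Proof of Lemma 2.2.* Run $E$ on $y$ and on $y+\mathbf 1_S$ with the same randomness. With positive probability, both runs succeed and the first avoids $S$. The two runs then coincide, so $h(y+\mathbf 1_S)\le h(y)+2\delta$. Since $\langle y;p\rangle+p(S)\le h(y+\mathbf 1_S)$, part (a) follows.

For (b), let $p^*$ maximize $\langle y;\cdot\rangle$ on $\mathcal K$. Applying (a) to $p$ and $p^*$ gives

$$
\mathrm{gap}_y(p)=\langle y;p^*-p\rangle\le\mathrm{gap}_{y'}(p)+2\varepsilon+\frac{p(S)+p^*(S)}2\le\mathrm{gap}_{y'}(p)+2\varepsilon+\frac{\mathrm{gap}_y(p)}2+2\delta .
$$

Rearranging proves the claim. ∎

*Proof of Lemma 2.3.* The coordinates read on input $y$ are independent of $\zeta$. They meet $S(\zeta)$ with probability at most $2me^{-R^2/2}=\varepsilon/3$. Apply Markov's inequality to the conditional probability of this event given $\zeta$. ∎

We also need the usual bound for exponential weights. With $N$ experts and arbitrary real losses, every expert $e^*$ satisfies, on every sample path,

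$$
\sum_t\big(\langle q_t;l_t\rangle-l_{t,e^*}\big)\le\frac{\log N}\lambda+\lambda\sum_t\sum_eq_{t,e}\,l_{t,e}^2\exp\big(\lambda\max\{0,-l_{t,e}\}\big). \tag{3}
$$

This follows by applying $e^{-x}\le1-x+x^2e^{\max\{0,-x\}}$ and $\log(1+x)\le x$ to the increments of the log-partition function.

### A.3 Proof with a precise evaluator

We may assume $\delta=\varepsilon^2/R$, so that (2) holds and $2\delta\le\varepsilon$. Write $\mathbb E_t$ for the expectation given the past before round $t$.

**The mean of $X_t$.** Fix $t$, and let $g_i$ be the rows of $G$. Put

$$
H(\zeta)=h(y+[\sigma G\zeta]_\varepsilon)-h(y),
$$

and let $p(\zeta)$ be the least-norm maximizer in the first term. Then $|H|\le\varepsilon$ and $\mathrm{gap}_y(p(\zeta))\le2\varepsilon$.

The function $H$ is Lipschitz. At almost every $\zeta$, it is differentiable and no $|\langle g_i;\zeta\rangle|$ equals $R$. At such a point, the function $\zeta'\mapsto\langle y+[\sigma G\zeta']_\varepsilon;p(\zeta)\rangle-h(y)$ touches $H$ from below, so their gradients agree. Gaussian integration by parts gives

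$$
\frac1\sigma\,\mathbb E_t[H(\zeta)\zeta]=\mathbb E_t\sum_{i\notin S(\zeta)}p_i(\zeta)g_i. \tag{4}
$$

Let $Z$ be the clipped scalar in Line 4 minus $H(\zeta)$. Clipping is a contraction, so (2) gives $(\mathbb E_tZ^2)^{1/2}\le10\delta$. By Cauchy–Schwarz in each direction, $\|\mathbb E_t[Z\zeta]\|\le10\delta$. Hence $\mathbb E_tX_t$ is within $10\delta/\sigma=10\varepsilon$ of (4). In particular, $\|\mathbb E_tX_t\|\le2$.

Lemmas 2.2(a) and 2.3 bound the expected mass of $p(\zeta)$ on $S(\zeta)$ by $4\varepsilon$. Therefore $\bar p=\mathbb E_tp(\zeta)\in\mathcal K$ satisfies

$$
\mathrm{gap}_y(\bar p)\le2\varepsilon,\qquad\|\mathbb E_tX_t-G^\top\bar p\|\le14\varepsilon. \tag{5}
$$

**Linearization.** Since $\bar p\ge0$ and the losses are convex,

$$
F(w_t)-F^*\le2\varepsilon+\langle L(w_t)-L(w^*);\bar p\rangle\le2\varepsilon+\langle G^\top\bar p;w_t-w^*\rangle\le30\varepsilon+\langle\mathbb E_tX_t;w_t-w^*\rangle .
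$$

The projection satisfies $\langle\nu_{t,0};z_t-w^*\rangle\ge\|z_t-w_t\|$. Put $Y_t=X_t+2\nu_{t,0}$. Using $\|\mathbb E_tX_t\|\le2$, we obtain

$$
F(w_t)-F^*\le30\varepsilon+\langle\mathbb E_tY_t;z_t-w^*\rangle. \tag{6}
$$

**A sparse comparator.** The following sequence is used only in the analysis. Let $v_1=0$. If some $\nu_{t,j}$ satisfies $\langle\nu_{t,j};v_t-w^*\rangle>\varepsilon$, take the first such $j$, set $v_{t+1}=v_t-\varepsilon\nu_{t,j}$, and call $t$ an *update*. Otherwise set $v_{t+1}=v_t$.

Each update lowers $\|v_t-w^*\|^2$ by at least $\varepsilon^2$. Thus $\|v_t-w^*\|\le1$ always, and there are at most $\varepsilon^{-2}$ updates. Let $\pi_t$ be the conditional probability that $t$ is an update, and define

$$
B_t=\{i:\langle g_i;v_t-w^*\rangle>\varepsilon\}.
$$

This set is determined by the past. If it is not hidden at $y$, Line 3 gives $\pi_t\ge1/3$. If it is hidden, Lemma 2.2(a) gives $\bar p(B_t)\le3\varepsilon$. In both cases

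$$
\langle G^\top\bar p;v_t-w^*\rangle\le\varepsilon+\bar p(B_t)\le4\varepsilon+3\pi_t .
$$

The vector $\nu_{t,0}$ is also determined by the past, so $\langle\nu_{t,0};v_t-w^*\rangle\le\varepsilon+\pi_t$. Combining these bounds with (5) and (6) yields

$$
F(w_t)-F^*\le50\varepsilon+5\pi_t+\mathbb E_t\langle Y_t;z_t-v_t\rangle. \tag{7}
$$

**Regret.** Give weight $\varepsilon^2$ to the expert $(s,j)$ of each update, and the remaining weight to the null expert. This single mixture advises exactly $v_t$ in every round $t$. Since (3) holds pathwise, its right side bounds $\sum_t\langle Y_t;z_t-v_t\rangle$.

Given the past, $|l_{t,e}|\le(R|Z_e|+2)/\varepsilon$ for a centered Gaussian $Z_e$ of variance at most one. In particular $\lambda|l_{t,e}|\le|Z_e|+1$. Also $\log N=\log(1+T(m+1))\le CR^2$. Hence

$$
\mathbb E\sum_t\langle Y_t;z_t-v_t\rangle\le\frac{CR^2}\lambda+\frac{C\lambda TR^2}{\varepsilon^2}\le C'\varepsilon T .
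$$

Finally, $\mathbb E\sum_t\pi_t\le\varepsilon^{-2}\le\varepsilon T$. Averaging (7) and using the convexity of $F$ proves the error bound. Each round makes $\mathcal O(mR^2)$ queries. ∎

### A.4 Proof with a coarse evaluator

Take an $(m,\delta)$-evaluator with $\varepsilon^2/R\le\delta\le\varepsilon/10$, and set

$$
\eta=\delta/\varepsilon,\qquad\rho=2\eta+\varepsilon,\qquad V=e^{4\eta^2/\sigma^2}=(6m/\varepsilon)^{8\delta^2/\varepsilon^4},\qquad T=\lceil V^2R^4/\varepsilon^6\rceil .
$$

We obtain expected error $C\varepsilon$ with $\mathcal O(mR^2T)$ queries. Smaller $\delta$ is covered by Theorem 3.1. Theorem 4.1 then follows from Markov's inequality and rescaling.

**Strategy.** An expert is now a list of at most $\varepsilon^{-2}$ pairs $(s,j)\in[T]\times[m]$ with distinct times. Its advice starts at $z_1^e=0$. After a listed round $s$, it changes to $\Pi(z_s^e-\varepsilon\nu_{s,j})$. The number $N$ of experts satisfies $\log N\le\varepsilon^{-2}\log(1+Tm)\le CR^2V/\varepsilon^2$.

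In round $t$, play $w_t=\sum_eq_{t,e}z_t^e\in\mathcal W$ and execute Line 3 of Algorithm 1 with $y=L(w_t)$ and $G=G(w_t)$. Draw $\zeta$, and put $\xi=[\sigma G\zeta]_\rho$ and $u_e=\eta(z_t^e-w_t)$. Update the exponential weights at rate $\lambda=\sqrt{\log N/(TV)}$ with the losses

$$
l_{t,e}=\big(1+\hat E(y+\xi)\big)\exp\Big(\frac{\langle u_e;\zeta\rangle}\sigma-\frac{\|u_e\|^2}{2\sigma^2}\Big).
$$

Return the average of the $w_t$. Since $\|u_e\|\le2\eta$, we have $l_{t,e}\ge0$ and $\mathbb E_tl_{t,e}^2\le16V$. The right side of (3) therefore has expectation at most

$$
C\sqrt{TV\log N}\le C'\delta T. \tag{8}
$$

**The expected losses are almost convex.** The function $\Phi(u)=\mathbb E_th(y+Gu+\xi)$ is convex. We claim that

$$
|\mathbb E_tl_{t,e}-1-\Phi(u_e)|\le17\delta. \tag{9}
$$

Write $u=u_e$, $y'=y+[Gu+\sigma G\zeta]_\rho$ and $y''=y+Gu+\xi$. A Gaussian change of measure gives $\mathbb E_tl_{t,e}=1+\mathbb E_t\hat E(y')$. By (2), this is within $5\delta$ of $1+\mathbb E_th(y')$.

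Outside $S(\zeta)$, the vectors $y'$ and $y''$ agree and are within $\varepsilon$ of $y+Gu$. On $S(\zeta)$, they are within $2\eta$ of each other and within $4\eta+\varepsilon\le1/2$ of $y+Gu$.

Suppose $S(\zeta)$ is hidden at $y+Gu$. By Lemma 2.2, maximizers for $y'$ and for $y''$ put mass at most $4\varepsilon+6\delta\le5\varepsilon$ on it. Hence $|h(y')-h(y'')|\le10\eta\varepsilon=10\delta$. By Lemma 2.3, the remaining event contributes at most $2\eta\varepsilon=2\delta$. This proves (9).

Since $\sum_eq_{t,e}u_e=0$, Jensen's inequality now gives

$$
\mathbb E_t\langle q_t;l_t\rangle\ge1+\Phi(0)-17\delta. \tag{10}
$$

**One expert makes progress.** Define $v_t$, $B_t$ and $\pi_t$ as in A.3, using only $j\ge1$ and projecting after each update. There are still at most $\varepsilon^{-2}$ updates. Thus $v_t$ is the advice of one random expert $e^*$, and it is determined by the past.

Put $u=\eta(v_t-w_t)$ and $\Delta_t=F(w_t)-F^*\in[0,1]$. Convexity of the losses gives, coordinatewise,

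$$
Gu\le\eta\big(L(w^*)-y+\varepsilon\mathbf 1+\mathbf 1_{B_t}\big).
$$

Suppose $B_t$ and $S(\zeta)$ are both hidden at $y$. Let $p$ be a maximizer for $y+Gu+\xi$, and put $\kappa=\mathrm{gap}_{y+\xi}(p)$. Apply Lemma 2.2(a) to $B_t$ and then Lemma 2.2(b) to $S(\zeta)$:

$$
\langle Gu;p\rangle\le\eta\big(-\Delta_t+2\,\mathrm{gap}_y(p)+\varepsilon+2\delta\big)\le\eta(-\Delta_t+4\kappa+10\varepsilon).
$$

As $4\eta\le1$, it follows that

$$
h(y+Gu+\xi)-h(y+\xi)=\langle Gu;p\rangle-\kappa\le\eta(-\Delta_t+10\varepsilon).
$$

In every case, the left side is at most $2\eta\le\eta(3-\Delta_t)$. The set $S(\zeta)$ fails to be hidden with probability at most $\varepsilon$, and $B_t$ fails to be hidden only if $\pi_t\ge1/3$. Hence

$$
\Phi(u)-\Phi(0)\le\eta(-\Delta_t+13\varepsilon+9\pi_t).
$$

The loss $l_{t,e^*}$ depends on $e^*$ only through $v_t$, so (9) applies to it. With (10), we obtain

$$
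\eta\Delta_t\le\mathbb E_t\big[\langle q_t;l_t\rangle-l_{t,e^*}\big]+47\delta+9\eta\pi_t .
$$

Sum over $t$, use (8) and $\mathbb E\sum_t\pi_t\le\varepsilon^{-2}$, and divide by $\eta T$. Since $\delta/\eta=\varepsilon$, the expected error is at most $C\varepsilon$. ∎

## Appendix B. Sets that are easy to evaluate and hard to optimize over

We prove Theorem 4.2. Most of the losses will be constants that encode a key, which is cheap to verify and expensive to find. An evaluator only has to verify the few keys suggested by the remaining losses. An optimizer has to find the key.

The parameters are $a\ge1$, a small $\tau>0$, an integer $D$, and a power of two $M$. Put $J=\lceil4/\tau^2\rceil$. We assume that $M$ exceeds a large absolute constant and that

$$
100J\le M\le e^{\tau^2D/4}. \tag{11}
$$

### B.1 Keys

Identify $[M]$ with $\mathbb F_2^{\log_2M}$, and call its nonzero elements *keys*. Choose a vector $c_s\in\{\pm1\}^D$ for each key $s$, and a sign $\omega_{\{x,x'\}}$ for each pair of distinct elements. For $\alpha\in[-1,1]^D$ and $\beta\in[-1,1]^M$, put

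$$
\chi_s(\alpha)=\frac{\langle c_s;\alpha\rangle}D,\qquad\varphi_s(\beta)=\frac1M\sum_x\omega_{\{x,x+s\}}\beta_x\beta_{x+s}.
$$

**Lemma B.1.** *The signs can be chosen so that, for all $\alpha$ and $\beta$, fewer than $J$ keys have $\chi_s(\alpha)\ge\tau$ and fewer than $16$ keys have $\varphi_s(\beta)\ge1/2$.*

*Proof.* Choose all signs independently and uniformly. Sums of the $\chi_s$ or of the $\varphi_s$ are multilinear, so they are maximized at sign vectors.

For fixed $\alpha\in\{\pm1\}^D$ and $J$ keys, Hoeffding's inequality gives $\mathbb P(\sum\chi_s\ge J\tau)\le e^{-J\tau^2D/2}$. By (11), the union bound is at most $2^DM^Je^{-J\tau^2D/2}\le(2/e)^D$.

For fixed $\beta\in\{\pm1\}^M$ and $16$ keys, $\sum\varphi_s$ is $2/M$ times a sum of $8M$ independent signs. It reaches $8$ with probability at most $e^{-M}$. The union bound is at most $2^MM^{16}e^{-M}$. Both bounds are below $1/2$. ∎

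### B.2 The set $\mathcal K$

Let $\psi(x)=\max\{0,2x-1\}^3$. For $v\in\mathbb R^D$ and $b\in\mathbb R^M$, with $\tanh$ acting coordinatewise, define

$$
\Gamma(v,b)=\sum_s\psi\big(\varphi_s(\tanh b)\big)\,\chi_s(\tanh v),\qquad
\Omega(v,b)=\frac1D\sum_j\log\cosh v_j+\frac1M\sum_x\log\cosh b_x .
$$

**Convexity.** Fix a point and a direction $(\dot v,\dot b)$. The second derivative of $\Omega$ in that direction is

$$
A=\frac1D\sum_j\operatorname{sech}^2(v_j)\dot v_j^2+\frac1M\sum_x\operatorname{sech}^2(b_x)\dot b_x^2 .
$$

We have $\tanh'=\operatorname{sech}^2\le1$ and $|\tanh''|\le2\operatorname{sech}^2$. Each of $\varphi_s(\tanh b)$ and $\chi_s(\tanh v)$ is bounded by $1$. By Cauchy–Schwarz, its first directional derivative is bounded by $2\sqrt A$ and its second by $6A$.

By Lemma B.1, fewer than $16$ terms contribute to $\Gamma$ or to its first two derivatives at any point. There is therefore an absolute constant $C_0\ge16$ such that $|\Gamma|\le C_0$, $\nabla^2\Gamma\preceq C_0\nabla^2\Omega$, and

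$$
|\partial_{v_j}\Gamma|\le\frac{C_0\operatorname{sech}^2v_j}D,\qquad|\partial_{b_x}\Gamma|\le\frac{C_0\operatorname{sech}^2b_x}M .
$$

In particular, $f=C_0\Omega-\Gamma$ is convex.

**Normalization.** For $z=(z',z'')\in\mathbb R^D\times\mathbb R^M$, let

$$
U(z)=\frac{f(az',2z'')}{C_1a}.
$$

Let $\mu\in\mathbb R^{D+M}$ have $D$ entries $1/(8D)$ followed by $M$ entries $1/(8M)$. The functions $\log\cosh x-x\tanh x$ and $x\operatorname{sech}^2x$ are bounded. For a large absolute constant $C_1\ge17$, we thus have

$$
|\partial_iU|\le\mu_i,\qquad|U(z)-\langle\nabla U(z);z\rangle|\le1/2,\qquad U(0)=0 .
$$

For $y^+,y^-\in\mathbb R_+^{D+M}$ and $t>0$, put

$$
H(y^+,y^-,t)=t\,U\Big(\frac{y^+-y^-}t\Big)+\langle\mu;y^++y^-\rangle+\frac t2 .
$$

This function is convex and positively homogeneous. By the bounds above, it is nondecreasing and Lipschitz, so it extends to $t=0$. Moreover $H(\mathbf 1)=1$.

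Add one coordinate $y_0$, so that $n=2(D+M)+2$, and define on $\mathbb R^n$

$$
h(y_0,y)=y_0+H\big((y-y_0\mathbf 1)_+\big).
$$

Then $h$ is convex and positively homogeneous, and adding a constant to all coordinates adds it to $h$. It is also nondecreasing; for $y_0$, this uses the subadditivity of $H$ and $H(\mathbf 1)=1$. Hence $h$ is the support function of a compact convex set $\mathcal K\subset\mathcal S_n$.

### B.3 Evaluation is easy

Let $\delta=2\tau/a$. Read $y_0$, which reduces the task to evaluating $H$ on $[0,1]^{n-1}$. Read $t$ and the $2D$ coordinates that determine $v$. Since $0\le\partial_tH\le1$, we may replace $t$ by $\max\{t,\delta/4\}$ at a cost of $\delta/4$.

Apart from the term in $\Gamma$, the unknown part of $H$ is an average of $M$ terms. Each is bounded by a constant and depends on two coordinates. Sampling estimates this average within $\delta/4$ from $\mathcal O(\delta^{-2})$ coordinates.

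By Lemma B.1, applied to $\pm\tanh v$, fewer than $2J$ keys have $|\chi_s(\tanh v)|\ge\tau$, and we know which they are. All other keys together contribute at most $16\tau$ to $\Gamma$. For each listed key, estimate $\varphi_s(\tanh b)$ within $c\tau/J$ by sampling pairs $\{x,x+s\}$. This gives $\Gamma$ within $17\tau$, and hence its contribution to $H$ within $\tau/a=\delta/2$. Hoeffding's inequality and a union bound yield

$$
\mathrm{Eval}(\mathcal K,\delta)\le2D+\delta^{-C}. \tag{12}
$$

### B.4 Optimization is hard

Put $\gamma=1/(4C_0)$ and $\varepsilon_0=\gamma/(16C_1)$. Assume $\tau\le\gamma/16$ and $\varepsilon\le\varepsilon_0/a$. Let $w\mapsto z'(w)\in[-1,1]^D$ be a linear map on $\mathcal W$ whose image contains $\gamma c_s/a$ for every key $s$.

Draw a key $s^*$ uniformly. Then draw $\beta\in\{\pm1\}^M$ uniformly subject to $\varphi_{s^*}(\beta)=1$. Take the affine losses

$$
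y_0=0,\qquad t=1,\qquad y^\pm=\tfrac12\big(\mathbf 1\pm(z'(w),\beta)\big).
$$

With $v=az'(w)$, the objective is $F(w)=3/4+f(v,2\beta)/(C_1a)$.

**A good output reveals the key.** For $s\ne s^*$, the value $\varphi_s(\beta)$ is an average of $M/4$ independent centered variables in $[-1,1]$, one for each coset of $\{0,s,s^*,s+s^*\}$. Except with probability $Me^{-M/32}$, all these values are below $1/2$. In that case,

$$
f(v,2\beta)=\text{const}+\frac{C_0}D\sum_j\log\cosh v_j-\psi_0\,\chi_{s^*}(\tanh v),\qquad\psi_0=\psi(\tanh^22)\in[\tfrac12,1].
$$

At $v=\gamma c_{s^*}$, the nonconstant part is at most $C_0\gamma^2/2-\gamma/4=-\gamma/8$. An $\varepsilon$-optimal output therefore has $\chi_{s^*}(\tanh v)\ge\gamma/16\ge\tau$. By Lemma B.1, it determines a list of fewer than $J$ keys that contains $s^*$.

**The key is hard to find.** Consider an algorithm making $Q$ queries. Until it queries two positions of $\beta$ that differ by $s^*$, it sees independent uniform signs. Couple it with a run on a fully uniform $\beta$, which is independent of $s^*$. That run produces at most $Q^2/2$ differences and one list. The probability of success is thus at most

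$$
\frac{Q^2/2+J}{M-1}+Me^{-M/32},
$$

which is below $2/3$ when $Q\le\sqrt M$.

**Part (a).** Take $D=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$, $a=\sqrt D$ and $\tau=\delta a/2$. Let $M$ be the largest power of two not exceeding $e^{\tau^2D/4}$. Then $\tau^2D\asymp\delta^2/\varepsilon^4$, and the assumed range of $\delta$ ensures (11) and $\tau\le\gamma/16$. Let $\mathcal W$ be the unit ball of $\mathbb R^D$ and $z'(w)=w$. These are instances in the sense of Section 2. Hence $\mathrm{Opt}(\mathcal K,\varepsilon)\ge\sqrt M\ge\exp(c\delta^2/\varepsilon^4)$, while (12) gives $\mathrm{Eval}(\mathcal K,\delta)\le\delta^{-C}$.

**Part (b).** Take $a=1$, $\tau=\delta/2$ and $D=\lceil4\tau^{-2}\log M\rceil$. For small $\delta$ and $M\ge\delta^{-3}$, condition (11) holds and $n\le5M$. Let $\mathcal W=\{w\in\mathbb R_+^{M-1}:\sum_sw_s\le1\}$ and $z'(w)=\sum_sw_sc_s$. Accuracy $\varepsilon_0$ requires more than $\sqrt M$ queries, while (12) gives $\mathrm{Eval}(\mathcal K,\delta)\le(\delta^{-1}\log n)^C$. ∎
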